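\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EA}{\mathbb E_{\mathcal A}}
\newcommand{\EP}{\mathbb E_{\Pi}}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sU}{\mathscr U}
\newcommand{\dOm}{\partial\Omega}

\title{Operator-Split Bayesian Learning at Exact Minimax Rates\\ across the Sobolev Scale, with Honest Credible Balls}
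\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian recovery of the solution of an elliptic Dirichlet problem in dimension $d\ge2$ from $n_\Omega$ noisy values of the source and $n_\partial$ noisy boundary values. Oguadimma showed that an operator-split posterior, tuned to the smoothness $\beta$ of the solution, is minimax up to logarithms in the physics-informed loss. We determine the minimax rate for the solution itself in every $H^s(\Omega)$, $0\le s<\beta$, for all $\beta>2$ and any ratio of the sample sizes. In $L^2(\Omega)$ it is polynomially faster than the rate in the loss. One operator-split posterior, which does not use $\beta$, attains all these rates and the minimax rate in the loss, without extra logarithms. For $\beta\le3$ and small $s$, this uses an explicit linear correction of the posterior draws. We also construct honest credible balls from the posterior variance. They adapt to any bounded range of smoothness above $2+d/4$ when $d+4s\le3$, and no confidence set can do so when $d+4s>3$.
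\end{abstract}

\noindent\textbf{Keywords:} Bayesian neural networks; elliptic PDEs; posterior contraction; operator splitting; adaptive confidence sets.

\section{Introduction}

Elliptic equations model diffusion, conduction and many other equilibrium phenomena. In applications, the source and the boundary values are often known only through noisy sensor readings, and there may be many more readings of one kind than of the other. Physics-informed neural networks (PINNs) fit a network to such readings \cite{Raissi}. Their Bayesian versions \cite{YMK} return a posterior distribution, whose spread is meant to indicate the error.

Zhao and Lu \cite{ZL} proved posterior contraction for Bayesian PINNs with equal sample sizes. Oguadimma \cite{Og} treated unequal sizes by learning the source and the boundary values separately and solving the equation for each posterior draw. Both theorems concern the physics-informed loss. For the solution they give the rate of that loss in $H^s(\Omega)$ when $s\le1/2$, and they make no statement when $s>1/2$. They also leave open whether the posterior spread reflects the actual error.

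\subsection{Summary of Contributions}

We keep the observation model and the operator splitting of \cite{Og} and change the two priors. Each is a network with fixed hidden layers and a hierarchical Gaussian output layer. Our results are the following.

\begin{enumerate}[leftmargin=*]
\item We prove contraction in all spaces $H^s(\Omega)$, $0\le s<\beta$, simultaneously, at the rate
\begin{equation}\label{eq:intro}
n_\Omega^{-\min\{\frac{\beta-s}{2\beta+d-4},\,\frac12\}}+n_\partial^{-\frac{\beta+1/2-s}{2\beta+d-1}}
\end{equation}
(Theorem~\ref{thm:main}). The first term carries a factor $\sqrt{\log n_\Omega}$ if $s=2-d/2$, and the second a factor $\sqrt{\log n_\partial}$ if $(d,s)=(2,0)$. For $\beta>3$ the statement concerns the posterior itself. After a linear correction of the draws it holds for all $\beta>2$.

\item We prove a matching minimax lower bound, including the two critical logarithms (Theorem~\ref{thm:lower}).

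\item For every $\beta>2$, the uncorrected posterior satisfies the conclusion of \cite[Theorem 4.2]{Og} with the logarithmic factors removed. It needs only an upper bound on $\beta$, and it needs no boundary chart.

\item We show that the hypotheses of that theorem do not imply a polynomially faster interior rate in $L^2(\Omega)$. Some further structure in the prior is therefore necessary (Proposition~\ref{prop:source}).

\item We show that the sampling rule of \cite{Og} is reversed for the $L^2(\Omega)$ error in dimensions two and three. There one needs \emph{more} boundary observations than interior ones (Corollary~\ref{cor:budget}).

\item We construct credible balls that are honest over entire H\"older balls. Full adaptation of an honest set in $H^s(\Omega)$ is possible exactly when $d+4s\le3$, and our balls then achieve it (Theorem~\ref{thm:credible} and Corollary~\ref{cor:threshold}).
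\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} fixes the model and lists the results that we quote. Section~\ref{sec:split} builds the posterior. Section~\ref{sec:main} proves the contraction theorem, the lower bound and the coverage theorem. Section~\ref{sec:conclusion} describes what remains open.

\subsection{Related work}\label{sec:related}

\paragraph{Convergence theory for PDE solvers from point data.}
Lu et al.\ \cite{Lu} obtained minimax rates in $H^1$ and $H^2$ for a noisy source and zero boundary values. The interior exponent in \eqref{eq:intro} extends theirs. Bonito et al.\ \cite{BDPS} studied optimal $H^1$ recovery from noiseless source and boundary values. They measure the two data errors in $H^{-1}(\Omega)$ and $H^{1/2}(\dOm)$, and we apply the same principle for every $s$.

\paragraph{Bayesian PINNs and probabilistic numerics.}
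The closest works are \cite{Og}, from which we take the splitting, and \cite{ZL}, which contains the two-sample lower bound in the physics-informed loss. Gaudlitz and Wang \cite{GW} treat possibly nonlinear equations with known boundary values and a prior tuned to the smoothness. For second-order operators they prove near-minimax contraction in $H^2$. They also prove a Gaussian limit at scale $n_\Omega^{-1/2}$ in $H^s$, $s<2-d/2$, when the source has more than $2d$ derivatives. Our results concern linear equations and give no limit law, but they allow noisy boundary values and unknown, arbitrarily small, source smoothness.

\paragraph{Adaptive priors.}
Block priors are known to give exact adaptive $L^2$ rates \cite{HRS,GZ,XJX}, so the removal of logarithms in the physics-informed loss is the expected part of our result. Weak norms were studied in white noise in \cite{CN,Ray}. Our prior is a spike-and-slab form of the block hyper-$g$ prior \cite{Zellner,Liang,Som}, placed on the last layer of a network as in \cite{Snoek}. We order the features in the manner of Demmler and Reinsch \cite{DR} and control their Gram matrix as in \cite{CDL}. The main difficulty is that, under random design, fitting fine scales perturbs the coarse scales that dominate the solution. A related bias is known for functionals of series estimators \cite{NR}. For the general idea of transforming posterior draws, see \cite{YD}.

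\paragraph{Honest credible sets.}
The size of an honest $L^2$ confidence ball is limited by a testing rate \cite{RvdV,CL,BN}. Adaptive credible balls therefore usually require a restriction on the truth; see \cite{SVZ} and, for deep networks, \cite{Ohn}. Deo and Randrianarisoa \cite{DeoR} found that this obstruction disappears in low dimension for densities under Wasserstein loss. Our threshold $d+4s\le3$ comes from the same mechanism, acting on the boundary data.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbol $\cM$ stands for $\Omega$ or $\dOm$, and $m$ for its dimension. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cM,\mu)$, where $\mu$ is the uniform probability measure. The norm of $H^t(\cM)$ is $\|\cdot\|_t$. For $t<0$, $H^t(\cM)$ means the dual of $H^{-t}(\cM)$.

Constants in $\lesssim$ and $\asymp$ do not depend on the sample sizes, on resolution levels, or on the truth within the class considered. Sample sizes are always taken large enough. For nonnegative, possibly random, $X$ and $Y$, the notation $X=O_P(Y)$ means
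\[
\lim_{M\to\infty}\ \limsup\ \sup\ P(X>MY)=0 .
\]
Here the supremum is over the class and the $\limsup$ is taken as the sample sizes tend to infinity.

\subsection{Elliptic Equation and Observations}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain. Consider
\[
\cL u:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\dOm,
\]
where $A,V\in C^\infty(\overline\Omega)$, $A$ is symmetric and uniformly positive definite, and $V\ge0$. For $\beta>2$, let $\sU_\beta(K)$ be the set of solutions $u^*$ with
$\|f\|_{C^{\beta-2}(\overline\Omega)}+\|g\|_{C^\beta(\dOm)}\le K$.

We observe two independent samples, each of the form
\begin{equation}\label{eq:reg}
y_i=h(x_i)+\varepsilon_i,\qquad x_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,\sigma_0^2),\quad i=1,\dots,n,
\end{equation}
with all $x_i$ and $\varepsilon_i$ independent. Writing $\alpha$ for the smoothness of $h$, the two samples correspond to
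\begin{equation}\label{eq:dict}
(\cM,m,n,h,\alpha)=(\Omega,d,n_\Omega,f,\beta-2)\quad\text{and}\quad(\dOm,d-1,n_\partial,g,\beta).
\end{equation}
The two noise variances are fixed and positive, and they may differ.

\subsection{Physics-Informed Loss and Sobolev Losses}

For fixed $\lambda>0$, put $\|u\|_{\mathcal E}^2=\|\cL u\|_{L^2(\Omega)}^2+\lambda\|u\|_{L^2(\dOm)}^2$. The physics-informed loss is $\mathcal E(u)=\|u-u^*\|_{\mathcal E}^2$. We call a norm $\|\cdot\|_\star$ \emph{admissible for $\beta$} if it is $\|\cdot\|_{\mathcal E}$, or $\|\cdot\|_{H^s(\Omega)}$ with $0\le s<\beta$. Its \emph{indices} are
\[
(t_\Omega,t_\partial)=(0,0)\ \text{ for }\|\cdot\|_{\mathcal E},\qquad
(t_\Omega,t_\partial)=(s-2,\,s-\tfrac12)\ \text{ for }\|\cdot\|_{H^s(\Omega)}.
\]
When one sample is under discussion, $t$ is its index. In all cases $-2\le t<\alpha$.

\subsection{Known Theoretical Results}

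The theorem that we improve reads as follows.

\begin{theorem}[{\cite[Theorem 4.2]{Og}, based on \cite{KK}}]\label{thm:Og}
Let $u^*\in\sU_\beta(K)\cap C^\beta(\overline\Omega)$, and let one smooth chart cover $\dOm$ up to a null set. For each sample take a truncated, fully connected leaky-ReLU network of depth $\lceil C\log n\rceil$ and width $\lceil C'n^{m/(4\alpha+2m)}\rceil$, for suitable constants. Suppose that its $p_n$ parameters have prior density at least $c_a^{p_n}$ on $[-a,a]^{p_n}$, with $c_a>0$, for every $a$. Suppose that the variance prior has a continuous positive density on $(0,2\sigma_0^2)$ and tails $O(1/x)$. Then for $\gamma>2$ the pushforward posterior contracts in $\|\cdot\|_{\mathcal E}$ at the rate
\[
n_\Omega^{-\frac{\beta-2}{2\beta+d-4}}(\log n_\Omega)^\gamma+n_\partial^{-\frac{\beta}{2\beta+d-1}}(\log n_\partial)^\gamma .
\]
\end{theorem}

Fix from now on an integer $q\ge\max(d,3)$, which will be the upper bound on $\beta$. Our proofs use four standard facts.

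\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item \emph{Elliptic regularity} \cite[Ch.~2]{LM}, \cite[Ch.~11]{Grubb}. For $s\ge2$, $\cL$ is an isomorphism from $H^s(\Omega)\cap H_0^1(\Omega)$ onto $H^{s-2}(\Omega)$. For $s\ge0$, the trace is an isomorphism from $\{w\in H^s(\Omega):\cL w=0\}$ onto $H^{s-1/2}(\dOm)$.

\item \emph{Interpolation} \cite{LM,Triebel}. The spaces $H^t(\cM)$, $t\ge0$, form a complex interpolation scale, and so do their duals. For $0<\alpha<q$, the Besov space $B^\alpha=B^\alpha_{2,\infty}=(L^2,H^q)_{\alpha/q,\infty}$ contains $C^\alpha$ continuously. Moreover,
\[
\|w\|_t\lesssim\|w\|^{1-t/\alpha}\|w\|_{B^\alpha}^{t/\alpha}\quad(0<t<\alpha),\qquad
\|w\|_{L^\infty}\lesssim\|w\|^{1-m/(2q)}\|w\|_q^{m/(2q)}.
\]

\item \emph{Matrix Chernoff bound} \cite{Tropp}. Let $e_1,\dots,e_D$ be orthonormal in $L^2(\mu)$ with $\sum_ke_k^2\le B$. Their empirical Gram matrix $\Sigma$ satisfies $P(\|\Sigma-I\|_{\rm op}>\eta)\le2De^{-n\eta^2/(3B)}$ for $0<\eta<1$.

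\item \emph{Gaussian concentration} (\cite[Lemma 1]{LaurentMassart} and the normal tail bound). Let $z\sim\mathcal N(0,I_N)$, $|\theta|^2=\tau$ and $1\le x\le N$. With probability at least $1-4e^{-x}$, we have $|z|^2\le5N$ and
\[
N+\tau/2-8\sqrt{Nx}\le|\theta+z|^2\le N+2\tau+8\sqrt{Nx}.
\]
\end{enumerate}

\section{Operator-split Bayesian Posterior}\label{sec:split}

We first identify the norms in which the two data must be learned. We then construct a prior for the regression model \eqref{eq:reg} and use it once for each sample.

\subsection{Solution Operators}

Let $\cS_0F$ be the solution with source $F$ and zero boundary values. Let $\cS_1G$ be the solution with zero source and boundary values $G$. Put $\cS(F,G)=\cS_0F+\cS_1G$.

\begin{lemma}\label{lem:solution}
Every admissible norm satisfies $\|\cS_0F\|_\star\lesssim\|F\|_{t_\Omega}$ and $\|\cS_1G\|_\star\asymp\|G\|_{t_\partial}$. If $t_\Omega\ge0$, then also $\|\cS_0F\|_\star\asymp\|F\|_{t_\Omega}$.
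\end{lemma}

\begin{proof}
The claims are immediate for $\|\cdot\|_{\mathcal E}$. For $H^s$ they are contained in (K1), except for $\cS_0$ with $s<2$. Since $\cS_0$ is self-adjoint and maps $L^2$ to $H^2$, it maps $(H^2)^*$ to $L^2$. Interpolation gives the remaining cases.
\end{proof}

\subsection{Network Features}

Fix the hidden layers of a network on $\R^d$. Let $\mathbb U$ be the span of the units of the last hidden layer, restricted to $\cM$. Each element of $\mathbb U$ is then the output of the network for some output weights.

\begin{assumption}\label{ass:features}
The space $\mathbb U=\mathbb U_n$ is a nonrandom finite-dimensional subspace of $H^q(\cM)$. There is a linear map $Q:H^q(\cM)\to\mathbb U$ with
\[
\|Qh\|_q\lesssim\|h\|_q,\qquad\|h-Qh\|\lesssim n^{-q/m}\|h\|_q .
\]
\end{assumption}

\begin{lemma}\label{lem:network}
For $\cM=\Omega$ and for $\cM=\dOm$, Assumption~\ref{ass:features} holds for a network with two hidden layers of width $O(n)$ and activation $\rho(x)=\max(x,0)^{q+1}$.
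\end{lemma}

\begin{proof}
Consider the tensor-product B-splines of degree $q+1$ on the grid $n^{-1/m}\mathbb Z^d$. Only $O(n)$ of their supports meet $\cM$. A univariate B-spline is a linear combination of $q+3$ translates of $\rho$. The product of $d\le q$ numbers is a linear combination of boundedly many $(q+1)$-th powers of affine forms, and $x^{q+1}=\rho(x)+(-1)^{q+1}\rho(-x)$. Hence two layers of width $O(n)$ give a space $\mathbb U$ that contains all these splines. All units are of class $C^q$.

The spline quasi-interpolant $I_n$ satisfies
\[
\|h-I_nh\|_{H^k(\R^d)}\lesssim n^{-(r-k)/m}\|h\|_{H^r(\R^d)},\qquad0\le k\le r\le q+1 ;
\]
see \cite{Schumaker}, and interpolate for noninteger orders. Define $Q$ by extending $h$ to $H^r(\R^d)$, applying $I_n$, and restricting to $\cM$. For $\Omega$ take $r=q$. For $\dOm$ take $r=q+1/2$, and use the trace theorem together with $\|w\|^2_{L^2(\dOm)}\lesssim\|w\|_{L^2(\R^d)}\|w\|_{H^1(\R^d)}$.
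\end{proof}

The boundary network thus takes ambient coordinates as input, and no chart is used. Assumption~\ref{ass:features} is in force from now on.

Choose a basis $e_1,e_2,\dots$ of $\mathbb U$ that is orthonormal in $L^2(\mu)$ and orthogonal in $H^q$. Order it so that $\nu_k:=\|e_k\|_q^{1/q}$ is nondecreasing. Put
\[
\ell=\log n,\qquad j_0=\min\{j:2^{jm}\ge\ell^4\},\qquad J=\max\{j:2^{jm}\le n/\ell^2\}.
\]
For $0\le j\le J$ let $\V_j=\operatorname{span}\{e_k:k\le2^{jm}\}$. Let $P_j$ be the $L^2(\mu)$ projection onto $\V_j$, and let $\Delta_j=P_j-P_{j-1}$, with $P_{-1}=0$. Sums over these levels stop at $J$.

\begin{lemma}\label{lem:spectral}
For large $n$ we have $\dim\mathbb U\ge2^{Jm}$, and the following hold for $0\le j\le J$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_x\sum_{k\le2^{jm}}e_k(x)^2\lesssim2^{jm}$.
\item $\|w\|_t^2\asymp\sum_i2^{2it}\|\Delta_iw\|^2$ for $w\in\V_J$ and $|t|\le q$.
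\item $\|h-P_jh\|_t\lesssim2^{-j(\alpha-t)}\|h\|_{B^\alpha}$ for $0<\alpha<q$ and $-q\le t<\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\operatorname{span}(e_1,\dots,e_k)$, (K2) gives $\|w\|_{L^\infty}^2\lesssim\nu_k^m\|w\|^2$. Equivalently, $\sum_{i\le k}e_i(x)^2\lesssim\nu_k^m$ for all $x$. Integrating, we get $\nu_k\gtrsim k^{1/m}$.

Conversely, $k$ disjoint rescaled bumps span a space on which $\|h\|_q\lesssim k^{q/m}\|h\|$. If $k\le n/\ell^2$, then $\|Qh\|\ge\|h\|/2$ on this space. Its image under $Q$ therefore has dimension $k$ and obeys the same inequality. The min--max principle gives $\nu_k\lesssim k^{1/m}$. This proves (a) and the dimension bound.

For $h\in H^q$ we now have
\begin{equation}\label{eq:jackson}
\begin{aligned}
\|h-P_jh\|&\le\|h-Qh\|+\|Qh-P_jQh\|\lesssim2^{-jq}\|h\|_q,\\
\|P_jh\|_q&\le\|Qh\|_q+C2^{jq}\|h-Qh\|\lesssim\|h\|_q .
\end{aligned}
\end{equation}
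Give sequences $(c_k)_{k\le2^{Jm}}$ the norm $(\sum\nu_k^{2t}c_k^2)^{1/2}$. The maps $h\mapsto(\langle h,e_k\rangle)$ and $(c_k)\mapsto\sum c_ke_k$, between $H^t$ and this sequence space, are uniformly bounded for $t=0$ and $t=q$. By interpolation they are so for $0\le t\le q$. They are adjoint to each other, so the same holds for $-q\le t\le0$. This proves (b).

For (c), interpolation of \eqref{eq:jackson} gives the case $t=0$. It also shows that $I-P_j$ is uniformly bounded on $B^\alpha$, so (K2) gives the case $t>0$. For $t<0$, use $\langle h-P_jh,\phi\rangle=\langle h-P_jh,\phi-P_j\phi\rangle$ and $\|\phi-P_j\phi\|\lesssim2^{jt}\|\phi\|_{-t}$.
\end{proof}

Let $\langle v,w\rangle_n=n^{-1}\sum_iv(x_i)w(x_i)$, with seminorm $|\cdot|_n$. We use the same notation for data vectors. Put $\W_{j_0}=\V_{j_0}$. For $j>j_0$, let $\W_j$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal complement of $\V_{j-1}$ in $\V_j$.

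Let $\eta_j=C_1(\ell2^{jm}/n)^{1/2}$ with $C_1$ large, so that $\eta_J\lesssim\ell^{-1/2}$. By (K3) and Lemma~\ref{lem:spectral}(a), the event
\[
\mathcal G=\bigl\{|\langle v,w\rangle_n-\langle v,w\rangle|\le\eta_j\|v\|\|w\|\ \text{ for all }v,w\in\V_j,\ j\le J\bigr\}
\]
has probability at least $1-1/n$. On $\mathcal G$ the norms $|\cdot|_n$ and $\|\cdot\|$ are uniformly equivalent on $\V_J$. Moreover, for $j>j_0$,
\begin{equation}\label{eq:almost}
N_j:=\dim\W_j=(1-2^{-m})2^{jm}\ge\ell^4,\qquad\|P_{j-1}w\|\le\eta_j\|w\|\quad(w\in\W_j).
\end{equation}

\subsection{Prior on the Output Layer}

If $|\cdot|_n$ is not a norm on $\V_J$, we let the posterior be the point mass at zero. Otherwise, let $\widehat P_j$ be the empirical projection onto $\V_j$, and let $Z_j$ be the empirical projection of $y$ onto $\W_j$. We use the Gaussian likelihood with variance $\sigma^2$, where
\[
\sigma^2=\sigma_0^2\ \text{ if $\sigma_0$ is known},\qquad
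\sigma^2=\frac{n\,|y-\widehat P_Jy|_n^2}{n-2^{Jm}}\ \text{ otherwise}.
\]
All results hold for both choices.

The network output is $\Phi=\sum_{j\ge j_0}\Phi_j$, with independent components $\Phi_j\in\W_j$. The component $\Phi_{j_0}$ has the flat prior. For $j>j_0$, let $b_j=0$ with probability $1-e^{-\ell^2}$, and let $b_j$ be uniform on $(0,1)$ otherwise. Then draw
\[
\Phi_j\mid b_j\sim\mathcal N\Bigl(0,\ \frac{b_j}{1-b_j}\,\frac{\sigma^2}{n}\,I\Bigr)\quad\text{on }(\W_j,|\cdot|_n).
\]
The likelihood factorizes over the spaces $\W_j$. By Gaussian conjugacy, under the posterior
\begin{equation}\label{eq:posterior}
\Phi_j=b_jZ_j+\sqrt{b_j}\,\zeta_j,\qquad\zeta_j\sim\mathcal N(0,\sigma^2I/n)\ \text{ on }(\W_j,|\cdot|_n).
\end{equation}
Here $b_{j_0}=1$ and all $b_j,\zeta_j$ are independent. For $j>j_0$, the posterior law of $b_j$ is its prior reweighted by
\begin{equation}\label{eq:weight}
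(1-b)^{N_j/2}e^{bT_j/2},\qquad T_j=n|Z_j|_n^2/\sigma^2 .
\end{equation}
We write $\EP$ for posterior expectation. For $j>j_0$ put
\[
\bar b_j=\EP b_j,\qquad\omega_j=(1-N_j/T_j)\,\mathbf 1\{T_j>N_j+\ell\sqrt{N_j}\}.
\]
The symbol $\delta_n$ denotes a deterministic quantity that is $O(n^{-c})$ for every $c$. It may change from line to line.

\begin{lemma}\label{lem:shrink}
For large $n$, all $j>j_0$ and every value of $T_j$:
\begin{enumerate}[label=(\alph*)]
\item $\bar b_j\le2\omega_j+\delta_n$ and $\EP b_j^2\le6\omega_j\bar b_j+\delta_n$;
\item $T_j\,\EP(1-b_j)^2\lesssim N_j$;
\item $(1-\bar b_j)^2(T_j-N_j)_+\lesssim\bar b_jN_j+\ell\sqrt{N_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $j$ and put $x=T-N$. Let $\phi(b)$ be the logarithm of the weight \eqref{eq:weight}. Let $p_0$ be the posterior probability of $b=0$, and let $\E_1$ be posterior expectation given $b>0$.

The maximizer of $\phi$ on $[0,1)$ is $\hat b=(1-N/T)_+$, and $\phi''\le-N/2$. Hence $-\phi'(b)(b-\hat b)\ge N(b-\hat b)^2/2$. Integration by parts gives $\int_0^1-\phi'(b)(b-\hat b)e^{\phi}\,db=\int_0^1e^\phi\,db-\hat b$. Therefore
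\begin{equation}\label{eq:slab}
\E_1(b-\hat b)^2\le2/N .
\end{equation}

(a) If $x\le\ell\sqrt N$, then $\phi(b)\le bx/2-Nb^2/4\le\ell^2/4$. So $1-p_0\le2e^{-3\ell^2/4}$, and both claims follow. If $x>\ell\sqrt N$, then $\omega=\hat b\ge\ell/(2\sqrt N)$. By \eqref{eq:slab},
\begin{equation}\label{eq:slabmean}
\hat b/2\le\E_1b\le2\hat b,\qquad\E_1b^2\le3\hat b^2\le6\hat b\,\E_1b .
\end{equation}
Multiplying by $1-p_0$ proves (a).

(b) Given $b>0$, the variable $1-b$ is a Gamma variable of shape $N/2+1$ and rate $T/2$, conditioned to be less than one. Hence
\[
T\,\E_1(1-b)^2\le\min\{T,(N+2)(N+4)/T\}\le N+4 .
\]
It remains to bound $Tp_0$. If $x<16\ell\sqrt N$, then $T\le2N$. Otherwise put $w=\ell x/\sqrt N\ge16\ell^2$. On $[\ell/\sqrt N,2\ell/\sqrt N]\subset[0,1/2]$ we have $\phi(b)\ge bx/2-Nb^2/2\ge w/2-2\ell^2$. Thus
\begin{equation}\label{eq:spike}
p_0\le e^{\ell^2}\Big/\int_0^1e^\phi\,db\le\sqrt n\,e^{3\ell^2-w/2}\le e^{-w/4}.
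\end{equation}
It follows that $Tp_0\le N+xe^{-w/4}\le N+4\sqrt N/\ell$.

(c) This is trivial if $x<16\ell\sqrt N$. Otherwise \eqref{eq:slabmean} and \eqref{eq:spike} give $\bar b\ge\hat b/4=x/(4T)$. By Jensen's inequality and (b), $(1-\bar b)^2x\le4\bar b\,T\,\EP(1-b)^2\lesssim\bar bN$.
\end{proof}

\subsection{Pushforward Posterior}

A component $\Phi_j$ is orthogonal to the coarser features at the design points, but not in $L^2(\mu)$. We define the \emph{corrected draw} by removing this overlap:
\begin{equation}\label{eq:sharp}
\Phi^\sharp=\Phi_{j_0}+\sum_{j>j_0}\Delta_j\Phi_j=\Phi-\sum_{j>j_0}P_{j-1}\Phi_j .
\end{equation}
The map $\Phi\mapsto\Phi^\sharp$ is linear and does not involve the responses.

Apply the construction independently to the two samples, and call the posterior draws $F$ and $G$. The \emph{operator-split posterior} $\Pi_\cS$ is the conditional law of $\cS(F,G)$ given the data. Its \emph{corrected version} $\Pi_\cS^\sharp$ is the conditional law of $\cS(F^\sharp,G^\sharp)$. Neither depends on $\beta$, on $K$, or on the norm in which it is assessed.

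\section{Main Results}\label{sec:main}

Define the estimation radius and the testing radius
\[
r_n(\alpha,m,t)=\begin{cases}n^{-\frac{\alpha-t}{2\alpha+m}},&t>-m/2,\\ \sqrt{\log n/n},&t=-m/2,\\ n^{-1/2},&t<-m/2,\end{cases}
\qquad
\varrho_n(\alpha,m,t)=\begin{cases}\bigl(\frac{\log n}{n}\bigr)^{\frac{\alpha-t}{2\alpha+m/2}},&t>-m/4,\\ 0,&t\le-m/4 .\end{cases}
\]
For an admissible norm, set
\begin{align*}
R_\beta&=r_{n_\Omega}(\beta-2,d,t_\Omega)+r_{n_\partial}(\beta,d-1,t_\partial),\\
D_\beta&=\varrho_{n_\Omega}(\beta-2,d,t_\Omega)+\varrho_{n_\partial}(\beta,d-1,t_\partial).
\end{align*}
For $H^s(\Omega)$, $R_\beta$ is the rate \eqref{eq:intro}. For $\|\cdot\|_{\mathcal E}$, it is the rate of Theorem~\ref{thm:Og} without logarithms.

For one sample, let $\Lambda_j=\sum_{i=0}^j2^{i(m+2t)}$ and $j_*=\max\{j:2^{j(2\alpha+m)}\le n\}$. Then $j_0<j_*<J$ for large $n$, and
\begin{equation}\label{eq:rate}
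r_n^2\asymp\Lambda_{j_*}/n\gtrsim2^{-2j_*(\alpha-t)} .
\end{equation}
We measure the width of the posterior by the random quantity
\[
v=\frac1n\Bigl(\Lambda_{j_0}+\sum_{j>j_0}\bar b_j2^{j(m+2t)}\Bigr).
\]

\subsection{The Regression Posterior}

All our upper bounds rest on the following result for a single sample.

\begin{proposition}\label{prop:reg}
Let $0<\alpha<q$ and $-2\le t<\alpha$, and put $\kappa=\min(-t,m/2)$. In the model \eqref{eq:reg}, uniformly over $\|h\|_{B^\alpha}\le K$:
\begin{enumerate}[label=(\roman*)]
\item $v=O_P(r_n^2)$ and $\EP\|\Phi^\sharp-h\|_t^2=O_P(r_n^2)$;
\item if $\kappa<2\alpha$, then $\EP\|\Phi-\Phi^\sharp\|_t^2=O_P(v)$;
\item if $\alpha>m/4$, then $\|\EP\Phi^\sharp-h\|_t^2=O_P(v+\varrho_n^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a good event.} Write $Z_j=\theta_j+\xi_j$, where $\theta_j$ and $\xi_j$ are the empirical projections of $h$ and of the noise onto $\W_j$. Given the design, $\xi_j\sim\mathcal N(0,\sigma_0^2I/n)$ on $(\W_j,|\cdot|_n)$. Put $\tau_j=n|\theta_j|_n^2/\sigma_0^2$.

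Apply (K4) with $x=\ell$, conditionally on the design, to the projections of $y/\sigma_0$ onto each $\W_j$, $j>j_0$, and onto the orthogonal complement of $\V_J$ in $\R^n$. Let $\mathcal A$ be the event that $\mathcal G$ holds, that all these bounds hold, and that $|h-P_Jh|_n^2\le\ell\|h-P_Jh\|^2$. By a union bound and Markov's inequality, $P(\mathcal A)\to1$ uniformly. On $\mathcal A$,
\begin{equation}\label{eq:sigma}
-C\sqrt{\ell/n}\le\sigma^2/\sigma_0^2-1\le C\sqrt{\ell/n}+C\ell2^{-2J\alpha}.
\end{equation}
In particular $\sigma\asymp1$. For $j>j_0$ it follows that
\begin{equation}\label{eq:good}
|\xi_j|_n^2\lesssim N_j/n,\qquad T_j\le N_j+3\tau_j+C\sqrt{N_j\ell},\qquad\omega_j\le\min(1,6\tau_j/N_j).
\end{equation}
For the last bound, note that $T_j-N_j>\ell\sqrt{N_j}$ and the second bound force $T_j-N_j\le6\tau_j$.

We work on $\mathcal A$ and write $\EA X=\E[X\mathbf 1_{\mathcal A}]$. By Markov's inequality, a bound on $\EA X$ gives the same $O_P$ bound on $X\ge0$. Gaussian moments of $\xi_j$ are bounded by replacing $\mathbf 1_{\mathcal A}$ with $\mathbf 1_{\mathcal G}$ and conditioning on the design.

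\emph{Step 2: design errors.} For $j>j_0$ we have $|\theta_j|_n\le|h-P_{j-1}h|_n$. Lemma~\ref{lem:spectral}(c) then gives
\begin{equation}\label{eq:theta}
\EA|\theta_j|_n^2\lesssim2^{-2j\alpha}.
\end{equation}
Let $a_j=\widehat P_jh-P_jh$, so that
\begin{equation}\label{eq:identity}
\theta_j=\Delta_jh+a_j-a_{j-1}\qquad(j>j_0).
\end{equation}
Put $c_k=\langle h-P_jh,e_k\rangle_n$ and $a_j'=\sum_{k\le2^{jm}}c_ke_k$. Each $c_k$ is centered, with variance at most $n^{-1}\int e_k^2(h-P_jh)^2d\mu$. By Lemma~\ref{lem:spectral}(a),(c), $\E\|\Delta_ia_j'\|^2\lesssim2^{im-2j\alpha}/n$ for $i\le j$.

The coefficient vector of $a_j$ is $\Sigma_j^{-1}c$, where $\Sigma_j$ is the empirical Gram matrix of $\V_j$. Hence $\|a_j-a_j'\|\le2\eta_j\|a_j'\|$ on $\mathcal G$. By Lemma~\ref{lem:spectral}(b),
\begin{equation}\label{eq:a}
\EA\|a_j\|^2\lesssim\frac{2^{j(m-2\alpha)}}n,\qquad
\EA\|a_j\|_t^2\lesssim\frac{2^{-2j\alpha}}n\bigl(\Lambda_j+\eta_j^22^{j(m+2t_+)}\bigr).
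\end{equation}

At the coarsest level, $\Phi_{j_0}-P_{j_0}h=a_{j_0}+\xi_{j_0}+\zeta_{j_0}$. The coefficients of $\xi_{j_0}$ and $\zeta_{j_0}$ in the basis $(e_k)$ have variance $O(1/n)$. Also $\eta_{j_0}^22^{j_0(m+2t_+)}\to0$. Hence
\begin{equation}\label{eq:coarse}
\EA\bigl(\|a_{j_0}\|_t^2+\|\xi_{j_0}\|_t^2+\EP\|\zeta_{j_0}\|_t^2\bigr)\lesssim\Lambda_{j_0}/n .
\end{equation}

\emph{Step 3: proof of (i).} Let $j>j_0$. We have $\Phi_j-\theta_j=-(1-b_j)Z_j+\xi_j+\sqrt{b_j}\zeta_j$. Lemma~\ref{lem:shrink}(b) and \eqref{eq:good} give
\begin{equation}\label{eq:low}
\EP|\Phi_j-\theta_j|_n^2\lesssim2^{jm}/n .
\end{equation}
Lemma~\ref{lem:shrink}(a) and \eqref{eq:good} give
\begin{equation}\label{eq:high}
\bar b_jN_j/n\lesssim|\theta_j|_n^2+\delta_n,\qquad
\EP|\Phi_j|_n^2\le\bar b_j\sigma^2(T_j+N_j)/n\lesssim|\theta_j|_n^2+\delta_n .
\end{equation}
Use $\bar b_j\le1$ for $j\le j_*$, and \eqref{eq:high} with \eqref{eq:theta} for $j>j_*$. By \eqref{eq:rate},
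\[
\EA v\lesssim\Lambda_{j_*}/n+\sum_{j>j_*}2^{-2j(\alpha-t)}+\delta_n\lesssim r_n^2 .
\]
Next, \eqref{eq:identity} implies $\Delta_jh=\Delta_j(\theta_j-a_j)$. Therefore
\[
\Phi^\sharp-h=(\Phi_{j_0}-P_{j_0}h)+\sum_{j_0<j\le j_*}\Delta_j(\Phi_j-\theta_j+a_j)+\sum_{j>j_*}\Delta_j\Phi_j-(h-P_{j_*}h).
\]
Bound the first term by \eqref{eq:coarse} and the last by Lemma~\ref{lem:spectral}(c). For the two sums use Lemma~\ref{lem:spectral}(b), with \eqref{eq:low} and \eqref{eq:a} in the first and with \eqref{eq:high} and \eqref{eq:theta} in the second. This gives for $\EA\EP\|\Phi^\sharp-h\|_t^2$ the same bound as for $\EA v$.

\emph{Step 4: proof of (ii).} Put $s_j^2=2^{j(m-2\kappa)}/n$. Since $m-2\kappa=(m+2t)_+$, we have $\Lambda_j/n\le(j+1)s_j^2$. Also $\bar b_js_j^2\le v$. Indeed, this is a term of $v$ if $\kappa=-t$, and otherwise $s_j^2=1/n\le v$.

Let $\Gamma_j=\|P_{j-1}\xi_j\|_t+(\EP\|P_{j-1}\zeta_j\|_t^2)^{1/2}$. Combine \eqref{eq:sharp}, \eqref{eq:posterior}, Minkowski's inequality and Lemma~\ref{lem:shrink}(a). Using $\sqrt{\bar b_j/v}\le1/s_j$ and $v\ge1/n$, we obtain
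\begin{equation}\label{eq:leak}
\Bigl(\frac{\EP\|\Phi-\Phi^\sharp\|_t^2}{v}\Bigr)^{1/2}
\lesssim\sum_{j>j_0}\frac{\Gamma_j}{s_j}+\sum_{j>j_0}(\sqrt{\omega_j}+\delta_n)\frac{\|P_{j-1}\theta_j\|_t}{s_j}.
\end{equation}
It suffices to show that both sums have bounded expectation on $\mathcal A$.

By \eqref{eq:almost}, for $e_k\in\V_{j-1}$ the functional $\langle\cdot,e_k\rangle$ has norm at most $2\eta_j$ on $(\W_j,|\cdot|_n)$. So $\langle\xi_j,e_k\rangle$ and $\langle\zeta_j,e_k\rangle$ have variance $O(\eta_j^2/n)$, and $\EA\Gamma_j^2\lesssim\eta_j^2\Lambda_j/n$. The first sum in \eqref{eq:leak} therefore has expectation at most a constant times
\[
\sum_{j\le J}\sqrt{j+1}\,\eta_j\lesssim\sqrt\ell\,\eta_J\lesssim1 .
\]

By \eqref{eq:identity}, $P_{j-1}\theta_j=P_{j-1}a_j-a_{j-1}$. Since $t_++\kappa=\kappa_+$, \eqref{eq:a} gives
\[
\EA\|P_{j-1}\theta_j\|_t^2\lesssim s_j^2\,2^{-2j\alpha}\bigl(j+1+\eta_j^22^{2j\kappa_+}\bigr).
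\]
By \eqref{eq:good} and \eqref{eq:theta}, for any $\vartheta\in(0,1)$,
\[
\eta_j(\EA\omega_j)^{1/2}\lesssim\sqrt\ell\,\min\bigl\{(2^{jm}/n)^{1/2},2^{-j\alpha}\bigr\}
\le\sqrt\ell\,n^{-\vartheta/2}\,2^{-j\alpha+j\vartheta(\alpha+m/2)} .
\]
By Cauchy--Schwarz and $\omega_j\le1$, the second sum in \eqref{eq:leak} has expectation at most a constant times
\[
\sum_j\sqrt{j+1}\,2^{-j\alpha}+\sqrt\ell\,n^{-\vartheta/2}\sum_j2^{j(\kappa_+-2\alpha+\vartheta(\alpha+m/2))}+\delta_n .
\]
Since $\kappa_+<2\alpha$, this is bounded when $\vartheta$ is small.

\emph{Step 5: proof of (iii).} If $\alpha>m/4$, the last term of \eqref{eq:sigma} is $O(\sqrt{\ell/n})$. The lower bound in (K4) then gives $T_j\ge N_j+\tau_j/3-C\sqrt{N_j\ell}$. By Lemma~\ref{lem:shrink}(c),
\begin{equation}\label{eq:bias}
(1-\bar b_j)^2|\theta_j|_n^2\lesssim\bigl(\bar b_jN_j+\ell\sqrt{N_j}\bigr)/n .
\end{equation}
As in Step 3,
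\[
\EP\Phi^\sharp-h=a_{j_0}+\xi_{j_0}+\sum_{j>j_0}\Delta_j\bigl(\bar b_j\xi_j-(1-\bar b_j)\theta_j+a_j\bigr)-(h-P_Jh).
\]
By \eqref{eq:coarse} and \eqref{eq:good}, the terms $a_{j_0}$, $\xi_{j_0}$ and $\bar b_j\xi_j$ contribute $O_P(v)$ to the squared norm.

If $t>-m/4$, let $j_\dagger=\max\{j:2^{j(2\alpha+m/2)}\le n/\ell\}$. This lies between $j_0$ and $J$ because $\alpha>m/4$. If $t\le-m/4$, let $j_\dagger=J$. For $j\le j_\dagger$ use \eqref{eq:bias} and $\EA\|a_j\|^2\lesssim2^{jm/2}/n$. For $j>j_\dagger$ use \eqref{eq:theta} and $\EA\|a_j\|^2\lesssim2^{-2j\alpha}$. Both bounds on $a_j$ follow from \eqref{eq:a}. With Lemma~\ref{lem:spectral}(b),(c) we obtain
\[
\|\EP\Phi^\sharp-h\|_t^2=O_P\Bigl(v+\frac\ell n\sum_{j_0<j\le j_\dagger}2^{j(2t+m/2)}+2^{-2j_\dagger(\alpha-t)}\Bigr).
\]
If $t>-m/4$, the last two terms are of order $\varrho_n^2$. If $t\le-m/4$, the middle term is at most $C\ell^22^{j_0(2t+m/2)}/n\le C\Lambda_{j_0}/n\le Cv$, because $2^{j_0m/2}\ge\ell^2$. In that case $2(\alpha-t)>m$, so the last term is $o(1/n)$ and is also dominated by $v$.
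\end{proof}

\subsection{Contraction around the Solution}

We can now prove the main theorem. It places no restriction on the ratio $n_\partial/n_\Omega$.

\begin{theorem}\label{thm:main}
Let $2<\beta<q$ and $K>0$, and let $\|\cdot\|_\star$ be admissible for $\beta$. As $n_\Omega\wedge n_\partial\to\infty$, uniformly over $u^*\in\sU_\beta(K)$,
\begin{equation}\label{eq:main}
\int\|u-u^*\|_\star^2\,d\Pi_\cS^\sharp(u)=O_P(R_\beta^2).
\end{equation}
The uncorrected posterior $\Pi_\cS$ satisfies \eqref{eq:main} in the physics-informed norm. It also does so in $H^s(\Omega)$ whenever
\begin{equation}\label{eq:cond}
2(\beta-2)>\min(2-s,\,d/2),
\end{equation}
and hence for all $0\le s<\beta$ if $\beta>\min(3,2+d/4)$.

In each of these cases, for every $M_{n_\Omega,n_\partial}\to\infty$, the mass given to $\{u:\|u-u^*\|_\star>M_{n_\Omega,n_\partial}R_\beta\}$ tends to zero in probability, uniformly over $\sU_\beta(K)$.
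\end{theorem}

\begin{proof}
By linearity and Lemma~\ref{lem:solution},
\[
\|\cS(F^\sharp,G^\sharp)-u^*\|_\star^2\lesssim\|F^\sharp-f\|_{t_\Omega}^2+\|G^\sharp-g\|_{t_\partial}^2 .
\]
By (K2), $f$ and $g$ lie in fixed balls of $B^{\beta-2}$ and $B^\beta$. Proposition~\ref{prop:reg}(i), applied to each sample, proves \eqref{eq:main}.

For $\Pi_\cS$ we also apply part (ii), together with $v=O_P(r_n^2)$. This requires $\kappa<2\alpha$ for both samples. On the boundary, $\kappa\le1/2<2\beta$. In the interior, $\kappa=0$ for the physics-informed norm, and for $H^s$ the requirement is \eqref{eq:cond}. The last assertion follows from Markov's inequality.
\end{proof}

\begin{remark}[Posterior mean]
By Jensen's inequality, the mean of each distribution in Theorem~\ref{thm:main} has error $O_P(R_\beta)$. The second-moment bounds that are a hypothesis in \cite[Remark 4.3]{Og} are proved here.
\end{remark}

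\begin{remark}[Weaker smoothness assumptions]
The proof uses only the Besov norms of $f$ and $g$, so the source need not be bounded. It also treats the two samples separately. If $f$ and $g$ have unrelated smoothness, Proposition~\ref{prop:reg} applies to each with its own exponent.
\end{remark}

Table~\ref{tab} lists the rates in $L^2(\Omega)$. For example, take $d=3$, $\beta=4$ and equal sample sizes $n$. Theorem~\ref{thm:Og} gives $n^{-2/7}(\log n)^\gamma$, and Theorem~\ref{thm:main} gives $n^{-9/20}$.

\begin{table}[ht]
\centering
\caption{The two terms of the contraction rate in $L^2(\Omega)$.}\label{tab}
\vspace{.5em}
\begin{tabular}{lll}
\toprule
&Interior&Boundary\\
\midrule
\cite{Og}, all $d$&$n_\Omega^{-(\beta-2)/(2\beta+d-4)}(\log n_\Omega)^\gamma$&$n_\partial^{-\beta/(2\beta+d-1)}(\log n_\partial)^\gamma$\\
\midrule
$R_\beta$, $d=2$&$n_\Omega^{-1/2}$&$(\log n_\partial/n_\partial)^{1/2}$\\
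$R_\beta$, $d=3$&$n_\Omega^{-1/2}$&$n_\partial^{-(\beta+1/2)/(2\beta+2)}$\\
$R_\beta$, $d=4$&$(\log n_\Omega/n_\Omega)^{1/2}$&$n_\partial^{-(\beta+1/2)/(2\beta+3)}$\\
$R_\beta$, $d\ge5$&$n_\Omega^{-\beta/(2\beta+d-4)}$&$n_\partial^{-(\beta+1/2)/(2\beta+d-1)}$\\
\bottomrule
\end{tabular}
\end{table}

This gain cannot be derived from the hypotheses of Theorem~\ref{thm:Og} alone.

\begin{proposition}\label{prop:source}
There are priors satisfying the hypotheses of Theorem~\ref{thm:Og} and a constant $c>0$ with the following property. Under $u^*=0$, the pushforward posterior mass of $\{u:\|u\|_{L^2(\Omega)}\ge c\,n_\Omega^{-(\beta-2)/(2\beta+d-4)}\}$ tends to one in probability.
\end{proposition}

\begin{proof}
Write $n=n_\Omega$. The interior network has $p_n\asymp n^{d/(2\beta+d-4)}\log n$ parameters. Put $\epsilon=\frac12\sigma_0\sqrt{p_n/n}$. Let $\Pi_1$ be the standard Gaussian prior. Let $\Pi_2$ be uniform on a cube around the parameter of the constant network $\epsilon$, so small that $\|F-\epsilon\|_{L^\infty}\le n^{-2}$ on it. The mixture $e^{-p_n}\Pi_1+(1-e^{-p_n})\Pi_2$ satisfies the density bound. Take any permitted variance and boundary priors.

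On the support of $\Pi_2$, and for $|\sigma^2-\sigma_0^2|\le1/n$, the log-likelihood ratio against the truth is $-p_n/8+O_P(\sqrt{p_n})$, uniformly. So with probability tending to one, the second component contributes at least $e^{-p_n/4}$ to the integrated likelihood ratio. The first contributes $O_P(e^{-p_n})$, because likelihood ratios have mean one. The posterior therefore concentrates on the second component.

Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$. For $F$ from the second component and any $G$, the function $u=\cS(F,G)$ satisfies $\int u\,\cL\chi=\int F\chi\gtrsim\epsilon$. Hence $\|u\|_{L^2(\Omega)}\gtrsim\epsilon$.
\end{proof}

\subsection{Minimax Optimality and Sampling Budget}

Both of our lower bounds use the following family of solutions.

\begin{lemma}\label{lem:blocks}
Fix $\beta>2$, an admissible norm, and one of the two samples in \eqref{eq:dict}. For all $j$ above some $j_1$ there are solutions $u_{jk}$, $k\in I_j$, with $|I_j|\asymp2^{jm}$, whose datum for the chosen sample is $h_{jk}$ and whose other datum is zero. For fixed $j$ the $h_{jk}$ have disjoint supports, and
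\begin{gather*}
\|h_{jk}\|\lesssim1,\qquad\|h_{jk}\|_{L^\infty}\lesssim2^{jm/2},\qquad\Bigl\|\sum_k\pm h_{jk}\Bigr\|_{C^\alpha}\lesssim2^{j(\alpha+m/2)},\\
\Bigl\|\sum_{j,k}c_{jk}u_{jk}\Bigr\|_\star^2\asymp\sum_{j,k}2^{2jt}c_{jk}^2\quad\text{for all finite sums.}
\end{gather*}
\end{lemma}

\begin{proof}
Let $\psi_{jk}=2^{jm/2}\psi(2^j\cdot-k)$, where $\psi$ is a compactly supported orthonormal wavelet on $\R^m$ of regularity greater than $\beta+3$. For $j\ge0$ and $|r|\le\beta$ one has $\|\sum c_{jk}\psi_{jk}\|_{H^r(\R^m)}^2\asymp\sum2^{2jr}c_{jk}^2$ \cite{Meyer}. Fix a closed cube inside $\Omega$, or inside the domain of some local boundary chart $\varphi$. At each large level select $\asymp2^{jm}$ wavelets with disjoint supports in this cube. For functions supported in the cube, the Sobolev norms used below are equivalent to those on $\R^m$.

In the interior, take $u_{jk}=2^{-2j}\psi_{jk}$ and $h_{jk}=\cL u_{jk}$. On their span, $\|\cdot\|_\star$ is equivalent to the $H^{t+2}$ norm; for $\|\cdot\|_{\mathcal E}$ this is (K1). On the boundary, take $h_{jk}=\psi_{jk}\circ\varphi^{-1}$ and $u_{jk}=\cS_1h_{jk}$, and use Lemma~\ref{lem:solution}. The bounds on $h_{jk}$ follow by scaling.
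\end{proof}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\beta>2$ and $K>0$, and let $\|\cdot\|_\star$ be admissible. There is $c>0$ such that, for large $n_\Omega\wedge n_\partial$,
\[
\inf_{\hat u}\ \sup_{u^*\in\sU_\beta(K)}P_{u^*}\bigl(\|\hat u-u^*\|_\star\ge cR_\beta\bigr)\ge\tfrac18,
\]
where the infimum is over all estimators based on both samples.
\end{theorem}

\begin{proof}
Choose the sample that contributes the larger term $r_n$ to $R_\beta$. We use Assouad's method \cite{Tsybakov}. For signs $z=(z_{jk})$ put
\[
u_z=c_1n^{-1/2}\sum_{j_1<j\le j_*}\sum_{k\in I_j}z_{jk}u_{jk}.
\]
Its nonzero datum has $C^\alpha$ norm at most $Cc_1n^{-1/2}2^{j_*(\alpha+m/2)}\le Cc_1$. Changing one sign changes the law of the data by Kullback--Leibler divergence $2c_1^2\|h_{jk}\|^2/\sigma_0^2$. So for small $c_1$ we have $u_z\in\sU_\beta(K)$, and neighbouring laws are within total variation distance $1/2$.

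Given $\hat u$, let $\hat z$ minimize $\|\hat u-u_z\|_\star$. Put
\[
X=\sum_{j,k}2^{2jt}\mathbf 1\{\hat z_{jk}\ne z_{jk}\},\qquad W=\sum_{j,k}2^{2jt}\asymp\Lambda_{j_*}.
\]
When $z$ is uniformly distributed, each sign is estimated wrongly with probability at least $1/4$. So $\E X\ge W/4$. As $X\le W$, we get $P(X\ge W/8)\ge1/8$. On this event, Lemma~\ref{lem:blocks} and \eqref{eq:rate} give
\[
4\|\hat u-u_z\|_\star^2\ge\|u_{\hat z}-u_z\|_\star^2\gtrsim X/n\gtrsim r_n^2 .\qedhere
\]
\end{proof}

For $\|\cdot\|_{\mathcal E}$, this lower bound is due to \cite[Theorem 3.5]{ZL}. Theorems~\ref{thm:main} and~\ref{thm:lower} together show that $R_\beta$ is the minimax rate in every admissible norm. The following budget is therefore a property of the problem itself.

\begin{corollary}[Boundary sampling budget]\label{cor:budget}
Consider the minimax rate in $H^s(\Omega)$. If $s>2-d/2$, its boundary term is at most a constant times its interior term exactly when
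\[
n_\partial\gtrsim n_\Omega^{\frac{(\beta-s)(2\beta+d-1)}{(\beta+1/2-s)(2\beta+d-4)}} .
\]
For $s=0$, the corresponding condition is $n_\partial/\log n_\partial\gtrsim n_\Omega$ if $d=2$, and $n_\partial\gtrsim n_\Omega^{(2\beta+2)/(2\beta+1)}$ if $d=3$.
\end{corollary}

\begin{proof}
Compare the two terms of $R_\beta$ and solve for $n_\partial$.
\end{proof}

In the physics-informed loss, $o(n_\Omega)$ boundary observations suffice \cite[Corollary 4.6]{Og}. For the $L^2$ error in dimensions two and three, the boundary term dominates unless $n_\partial/n_\Omega\to\infty$.

\subsection{Honest Credible Balls}

Let $\Pi_*$ be either $\Pi_\cS$ or $\Pi_\cS^\sharp$. Let $\bar u$ be its mean, and let $\mathsf V=\int\|u-\bar u\|_\star^2\,d\Pi_*(u)$. For $L^2(\Omega)$, $\mathsf V$ is the integral of the pointwise posterior variance. Given a minimal smoothness $\beta_0$ and $L>1$, define
\[
\mathcal C_L=\bigl\{u:\|u-\bar u\|_\star^2\le L(\mathsf V+D_{\beta_0}^2)\bigr\}.
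\]
By Markov's inequality, $\Pi_*(\mathcal C_L)\ge1-1/L$. We call random sets $\mathcal C$ \emph{honest at level $1-\gamma$} if
\[
\liminf_{n_\Omega\wedge n_\partial\to\infty}\ \inf_{u^*\in\sU_{\beta_0}(K)}P_{u^*}(u^*\in\mathcal C)\ge1-\gamma .
\]
Let $D^\circ_{\beta_0}$ be $D_{\beta_0}$ with each $\log n/n$ replaced by $1/n$.

\begin{theorem}\label{thm:credible}
Let $2+d/4<\beta_0<q$, $K>0$ and $0<\gamma<1/2$, and let $\|\cdot\|_\star$ be admissible for $\beta_0$.
\begin{enumerate}[label=(\alph*)]
\item For some constant $L$, the ball $\mathcal C_L$ is honest at level $1-\gamma$.
\item For every $\beta\in[\beta_0,q)$, its diameter is $O_P(R_\beta+D_{\beta_0})$, uniformly over $\sU_\beta(K)$.
\item There is $c>0$ such that all sets $\mathcal C$ that are honest at level $1-\gamma$ satisfy
\[
\liminf P_0(\operatorname{diam}\mathcal C\ge cD^\circ_{\beta_0})>0,
\]
where $P_0$ is the law of the data under $u^*=0$.
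\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\beta=\beta_0$ in \eqref{eq:dict}. Both samples then have $\alpha>m/4$, and so $\kappa<2\alpha$. Let $v_\Omega$ and $v_\partial$ be their widths. Proposition~\ref{prop:reg}(ii),(iii), Jensen's inequality and Lemma~\ref{lem:solution} give
\[
\|\bar u-u^*\|_\star^2=O_P(v_\Omega+v_\partial+D_{\beta_0}^2).
\]
It remains to show that $\mathsf V\gtrsim v_\Omega+v_\partial$ when both events $\mathcal A$ hold.

Fix one sample, and let $\cS_i$ be its solution operator. We claim that
\begin{equation}\label{eq:inverse}
\|\cS_iw\|_\star\gtrsim2^{jt}\|\Delta_jw\|\qquad(w\in\V_j).
\end{equation}
This follows from Lemmas~\ref{lem:solution} and~\ref{lem:spectral}(b), except for $\cS_0$ and $H^s$ with $s<2$. In that case put $\vartheta=2/(4-s)$. By (K1), interpolation and Lemma~\ref{lem:spectral}(b),
\[
\|w\|\lesssim\|\cS_0w\|_{H^2}\lesssim\|\cS_0w\|_{H^s}^{\vartheta}\|\cS_0w\|_{H^4}^{1-\vartheta}
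\lesssim\|\cS_0w\|_{H^s}^{\vartheta}\bigl(2^{2j}\|w\|\bigr)^{1-\vartheta}.
\]
Rearranging gives $\|\cS_0w\|_{H^s}\gtrsim2^{j(s-2)}\|w\|$, which proves the claim.

The norm $\|\cdot\|_\star$ is Hilbertian and the two posteriors are independent, so $\mathsf V$ is the sum of their two variances. Each is at least the expected conditional variance given $(b_j)$. By \eqref{eq:posterior}, this equals
\[
\frac{\sigma^2}n\sum_{j\ge j_0}\bar b_j\sum_l\|\cS_iw_{jl}\|_\star^2,
\]
where $\bar b_{j_0}=1$ and $(w_{jl})_l$ is an orthonormal basis of $(\W_j,|\cdot|_n)$. For $\Pi_\cS^\sharp$, replace $w_{jl}$ by $\Delta_jw_{jl}$ when $j>j_0$.

For $j>j_0$, \eqref{eq:almost} gives $\|\Delta_jw_{jl}\|\gtrsim1$. By \eqref{eq:inverse}, the inner sum is then $\gtrsim2^{j(m+2t)}$. For $j=j_0$ we have $\Sigma_{j_0}^{-1}\succeq I/2$, so the inner sum is at least $\frac12\sum_{k\le2^{j_0m}}\|\cS_ie_k\|_\star^2\gtrsim\Lambda_{j_0}$. Each variance is therefore $\gtrsim v$, as required.

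(b) We have $\mathsf V\le\int\|u-u^*\|_\star^2\,d\Pi_*$, and Theorem~\ref{thm:main} applies because $\beta>2+d/4$.

(c) We use Ingster's mixture argument \cite{IS}. We may assume $D^\circ_{\beta_0}>0$. Choose the sample with the larger term in $D^\circ_{\beta_0}$, and take $\beta=\beta_0$ in \eqref{eq:dict}. Choose $j$ with $2^{j(2\alpha+m/2)}\asymp n$, and put
\[
u_z=\epsilon\sum_{k\in I_j}z_ku_{jk},\qquad\epsilon=c_12^{-j(\alpha+m/2)},\qquad z_k=\pm1 .
\]
For small $c_1$, Lemma~\ref{lem:blocks} gives $u_z\in\sU_{\beta_0}(K)$ and $\|u_z\|_\star\gtrsim c_12^{-j(\alpha-t)}\gtrsim c_1D^\circ_{\beta_0}$.

The functions $\chi_k=\epsilon^2h_{jk}^2/\sigma_0^2$ have disjoint supports, and $\chi_k\le Cc_1^22^{-2j\alpha}\le1$. Let $\bar P$ be the uniform mixture of the laws $P_{u_z}$, and let $z,z'$ be independent uniform sign vectors. Using $e^x\le1+x+x^2$ for $|x|\le1$ and $\cosh x\le e^{x^2/2}$, we find
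\[
\E_0\Bigl(\frac{d\bar P}{dP_0}\Bigr)^2
=\E_{z,z'}\Bigl(\int e^{\sum_kz_kz_k'\chi_k}d\mu\Bigr)^n
\le\exp\Bigl\{\frac12\sum_k\Bigl(n\int\chi_k\,d\mu\Bigr)^2+n\sum_k\int\chi_k^2\,d\mu\Bigr\}.
\]
The first term in the exponent is $\lesssim2^{jm}n^2\epsilon^4\asymp c_1^4$. The second is $\lesssim c_1^4n2^{-4j\alpha}\lesssim c_1^4$, because $\alpha>m/4$. So for small $c_1$, the total variation distance between $\bar P$ and $P_0$ is at most $(1-2\gamma)/2$.

By honesty, $P_0(0\in\mathcal C)$ and $\bar P(u_z\in\mathcal C\text{ for some }z)$ are both at least $1-\gamma-o(1)$. Hence, with $P_0$-probability at least $(1-2\gamma)/2-o(1)$, the set $\mathcal C$ contains both $0$ and some $u_z$.
\end{proof}

\begin{corollary}[Threshold for adaptation]\label{cor:threshold}
Consider the $H^s(\Omega)$ norm. Let $\beta_0>\max(s,2+d/4)$ and $0<\gamma<1/2$.
\begin{enumerate}[label=(\alph*)]
\item Let $d+4s\le3$ and $q>\beta_0$. For some constant $L$, the credible ball $\{u:\|u-\bar u\|_{H^s}^2\le L\mathsf V\}$ is honest at level $1-\gamma$. Its diameter is $O_P(R_\beta)$ on $\sU_\beta(K)$ for every $\beta\in[\beta_0,q)$.
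\item Let $d+4s>3$ and $n_\Omega=n_\partial$. For all sufficiently large $\beta$, no set that is honest at level $1-\gamma$ has diameter $O_P(R_\beta)$ on $\sU_\beta(K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality $t_\partial\le-(d-1)/4$ is equivalent to $d+4s\le3$, and it implies $t_\Omega\le-d/4$. In that case $D_{\beta_0}=0$, and (a) follows from Theorem~\ref{thm:credible}(a),(b).

Otherwise $D^\circ_{\beta_0}\ge n_\partial^{-p}$, where $p=(\beta_0-t_\partial)/(2\beta_0+(d-1)/2)<1/2$. Both exponents in \eqref{eq:intro} tend to $1/2$ as $\beta\to\infty$. So $R_\beta=o(D^\circ_{\beta_0})$ for large $\beta$, and (b) follows from Theorem~\ref{thm:credible}(c).
\end{proof}

In particular, fully adaptive honest $L^2(\Omega)$ confidence balls for the solution exist in dimensions two and three, and in no higher dimension.

\section{Conclusion and Discussion}\label{sec:conclusion}

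Operator splitting turns the $H^s$ error of the solution into an $H^{s-2}$ error for the source and an $H^{s-1/2}$ error for the boundary values. We have constructed a prior that controls all these norms at once. Its pushforward attains the exact two-sample minimax rates adaptively, and in dimensions two and three its variance gives an honest $L^2$ error bound. By \eqref{eq:posterior}, a posterior draw requires only Gaussian variables, $O(\log n)$ scalar variables for each sample, and one solve of the equation.

Several limitations remain. Our priors are not the fully connected priors of \cite{Og}. The hidden layers are fixed, the output prior depends on the design, and an unknown variance is estimated by its residual mean square. Whether independent Gaussian weights in all layers attain \eqref{eq:intro} is open; Proposition~\ref{prop:source} shows only that a lower bound on the prior density is not enough. When \eqref{eq:cond} fails, which requires $\beta\le3$, we prove optimality only for the corrected draws. The constant $L$ is not explicit, and a logarithmic factor separates parts (b) and (c) of Theorem~\ref{thm:credible} when $D_{\beta_0}>0$. Finally, the analysis assumes a linear equation with smooth coefficients and an exact solver, and we report no numerical experiments.

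\end{document}
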